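# A Short Proof of the Generic Inconsistency of the Closed-loop SRIVC Estimator

Claude

*Autonomous unpublished manuscript*

## 1 Problem Formulation

Let a continuous-time plant $G^*(p)=B^*(p)/A^*(p)$ operate under a known continuous-time controller $C(p)=F(p)/L(p)$, with $L(0)=1$, in the loop

$$
y(t)=G^*(p)u(t)+v(t),\qquad u(t)=K(p)r(t)-C(p)y(t). \tag{1}
$$

Here $K=1$ or $K=C$, depending on where the reference enters. These are the cases $r_1$ and $r_2$ of [1]. The reference $r$ and the noise $v$ are generated from their values at $t_k=kT$ by a zero-order hold (ZOH) or by linear interpolation, i.e. a first-order hold (FOH). From $N$ samples of $r$, $u$ and $y$, one fits the model

$$
G(p)=\frac{B(p)}{A(p)}=\frac{b_0p^m+\dots+b_m}{a_1p^n+\dots+a_np+1},\qquad
\theta=[a_1,\dots,a_n,b_0,\dots,b_m]^\top .
$$

For a proper, stable transfer function $W$, let $W_T$ be the discrete-time filter that applies the hold of the reference, filters by $W$, and samples with period $T$. Put $U=K/(1+GC)$. The closed-loop SRIVC (CLSRIVC) estimator uses the filtered output $y_f=(1/A)_T\,y$ and the regressor and instrument vectors

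$$
\begin{aligned}
\varphi_f&=\Big[-\big(\tfrac{p^n}{A}\big)_Ty,\ \dots,\ -\big(\tfrac{p}{A}\big)_Ty,\ \big(\tfrac{p^m}{A}\big)_Tu,\ \dots,\ \big(\tfrac1A\big)_Tu\Big]^\top,\\
\hat\varphi_f&=\Big[-\big(\tfrac{p^nGU}{A}\big)_Tr,\ \dots,\ -\big(\tfrac{pGU}{A}\big)_Tr,\ \big(\tfrac{p^mU}{A}\big)_Tr,\ \dots,\ \big(\tfrac UA\big)_Tr\Big]^\top,
\end{aligned} \tag{2}
$$

with all filters started from rest. Remark 1 treats the use of the other hold for $u$ and $y$. The iterates are defined by

$$
M_N(\theta_j)\,\theta_{j+1}=\frac1N\sum_{k=1}^N\hat\varphi_f(t_k,\theta_j)y_f(t_k,\theta_j),\qquad
M_N(\theta)=\frac1N\sum_{k=1}^N\hat\varphi_f(t_k,\theta)\varphi_f^\top(t_k,\theta). \tag{3}
$$

Theorem 1 of Pan, Welsh, González and Rojas [1] states that this estimator is generically inconsistent. Their proof factors the normal matrix through Sylvester matrices and adapts arguments on positive definiteness, analyticity and local convergence from [2]. It expresses the bias through a correlation vector, which is said, without proof, to be non-zero in general. The same conclusion appears in the later paper [3]. The comparison here is with [1], as the full text of [3] was not consulted.

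The proof below needs no analysis of the normal matrix or of the converging point. It computes one scalar correlation at the true parameter as $T\to\infty$, where every filter reduces to two terms. Analyticity in $T$ and a change of time scale do the rest. The residual equation and the role of the interpolation error come from [1, 2]. Deriving genericity from analyticity is a standard device [4], and the slow-sampling limit of a ZOH equivalent is classical [5].

As in [2], *generic* means outside a set of Lebesgue measure zero. The theorem in [1] does not name the parameter space. Here it is the space of coefficient vectors $\rho$ of $A^*,B^*,F,L$, while the degrees, the sampling period and the laws of the reference and noise are fixed arbitrarily. Some controllers must be exceptional, since $C=0$, $K=1$ gives the generically consistent open-loop estimator of [2]. No claim is made that almost every plant gives inconsistency for each prescribed pair $(C,T)$.

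## 2 Theoretical Analysis

**Assumption 1.** The zeros of $A^*$, $L$ and $A^*L+B^*F$ lie in the open left half-plane. The sensitivity functions $S=1/(1+G^*C)$ and $CS$ are proper.

**Assumption 2.** The sequences $r(t_k)$ and $v(t_k)$ are stationary, independent of each other and of finite variance, and $v$ has zero mean. Sample second moments of stably filtered versions of them converge almost surely to the stationary expectations.

**Assumption 3.** The order of persistent excitation of $r(t_k)$ is at least 3.

**Assumption 4.** The model and the plant have the same degrees $n\ge m$, with $n\ge1$.

Properness, zero mean, convergence of sample moments and $n\ge1$ are tacit in [1]; a static plant involves no interpolation. The excitation order required in [1] is at least $2n+1$, which implies Assumption 3. The other hypotheses of [1] are coprimeness, stability of the iterates, a bound on the sampling frequency and a singular-value inequality. They are not needed here, and imposing them only restricts Theorem 1 to a subset of the cases it covers.

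We first record the form of $W_T$. The step and ramp responses of a proper, stable $W$ are

$$
W(0)+w_0(t)\qquad\text{and}\qquad W(0)t+W'(0)+w_1(t),
$$

and they start from $W(\infty)$ and $0$, respectively. Let $q$ be the forward shift and $\delta=1-q^{-1}$. A ZOH pulse is a first difference of steps, and a FOH pulse is a centred second difference of ramps divided by $T$. Hence

$$
\begin{aligned}
\text{ZOH:}\quad W_T&=W(\infty)\,\delta+W(0)\,q^{-1}+\delta\sum_{k\ge1}w_0(kT)\,q^{-k},\\
\text{FOH:}\quad W_T&=W(0)+\frac{W'(0)}{T}\,\delta+\frac{\delta^2}{T}\sum_{k\ge1}w_1(kT)\,q^{1-k}.
\end{aligned} \tag{4}
$$

Each transient $w_i$ is a finite combination of terms $t^le^{\lambda t}$ with $\operatorname{Re}\lambda<0$. Thus, for some $c,\gamma,\eta>0$,

$$
|w_i(t)|\le ce^{-\gamma|t|}\qquad\text{for complex } t \text{ with } |\arg t|<\eta . \tag{5}
$$

Filters will be measured by the $\ell^1$ norm of their impulse responses. In this norm, the sums in (4) are $O(e^{-\gamma T})$ as $T\to\infty$.

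Call the loop *non-degenerate* if

$$
W(0)\,W'(0)\,\big(W(0)-W(\infty)\big)\ne0\qquad\text{for both } W=G^* \text{ and } W=KS. \tag{6}
$$

**Theorem 1.** *Let Assumptions 1–4 hold, let the reference be ZOH or FOH, and fix the laws of the reference and noise sequences.*

1. *For every non-degenerate loop, the CLSRIVC estimator is inconsistent for all $T$ outside a discrete subset of $(0,\infty)$.*
2. *For every controller with $C(0)\neq0$, almost every plant satisfying the assumptions gives a non-degenerate loop.*
3. *For every $T>0$, the estimator is inconsistent for almost every $\rho$ satisfying the assumptions. That is, it is generically inconsistent.*

*In Statements 1 and 3, there is an open ball about the true parameter $\theta^*$ which, almost surely for all large $N$, contains no two consecutive iterates and therefore no converging point. The same holds for the iteration with the averages in (3) replaced by expectations.*

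**Proof of Statement 1.**

*Step 1: a non-zero correlation at $\theta^*$ suffices.* By linearity of $W\mapsto W_T$, the residual is $y_f-\varphi_f^\top\theta=y-G_Tu$. Therefore (3) reads

$$
M_N(\theta_j)(\theta_{j+1}-\theta_j)=g_N(\theta_j),\qquad
g_N(\theta)=\frac1N\sum_{k=1}^N\hat\varphi_f(t_k,\theta)\,(y-G_Tu)(t_k). \tag{7}
$$

Suppose that $g=\lim_N g_N(\theta^*)$ is non-zero. Since $S$ is proper, the leading terms of $A^*L$ and $B^*F$ do not cancel. Near $\theta^*$, the filters in (2) and (7) are therefore proper, stable and continuous in $\theta$.

A filter amplifies the root mean square of $N$ samples by at most its $\ell^1$ norm. By the Cauchy–Schwarz inequality and Assumption 2, there are then a ball about $\theta^*$ and a constant $\mu>0$ such that, almost surely for all large $N$, we have $\|M_N\|\le\mu$ and $\|g_N\|\ge\|g\|/2$ throughout the ball.

By (7), every step from a point of this ball has length at least $\|g\|/(2\mu)$. A concentric ball inside it, with diameter below this number, contains no two consecutive iterates. The same bounds apply to expectations.

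*Step 2: the correlation is non-zero for large $T$.* From now on $\theta=\theta^*$, and stars are dropped. Up to filtered noise, the samples are $u=U_Tr$ and $y=(GU)_Tr$. The noise is uncorrelated with the instruments. So an entry $\pm Z_Tr$ of $\hat\varphi_f$ gives the entry $\pm J(T)$ of $g$, where

$$
J(T)=\mathbb E\{Z_Tr\cdot D_Tr\},\qquad D_T=(GU)_T-G_TU_T . \tag{8}
$$

Every stationary sequence $x$ of finite variance satisfies

$$
\mathbb E\{x\cdot\delta x\}=\tfrac12\mathbb E\{(\delta x)^2\}. \tag{9}
$$

By Assumption 3, $s_i=\frac12\mathbb E\{(\delta^ir)^2\}$ is positive for $i=1,2$.

For a ZOH, take $Z=U/A$, so that $Z(\infty)=0$ and $Z(0)=U(0)$. As $T\to\infty$, (4) and $\delta+q^{-1}=1$ give

$$
Z_T\to U(0)\,q^{-1},\qquad D_T\to\big(G(0)-G(\infty)\big)\big(U(0)-U(\infty)\big)\,\delta q^{-1}.
$$

Applying (9) to $x=q^{-1}r$ yields

$$
J(T)\to U(0)\big(G(0)-G(\infty)\big)\big(U(0)-U(\infty)\big)\,s_1\ne0 .
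$$

For a FOH, take $Z=pGU/A$, so that $Z(0)=0$ and $Z'(0)=G(0)U(0)$. The terms of order $1$ and $1/T$ in $D_T$ cancel, the latter by the product rule. Hence

$$
TZ_T\to G(0)U(0)\,\delta,\qquad T^2D_T\to-G'(0)U'(0)\,\delta^2 .
$$

Applying (9) to $x=\delta r$ yields

$$
T^3J(T)\to-G(0)U(0)G'(0)U'(0)\,s_2\ne0 .
$$

*Step 3: its zeros are isolated.* Let $z_k(T)$ and $d_l(T)$ be the impulse responses of $Z_T$ and $D_T$. Then

$$
J(T)=\sum_{k,l\ge0}z_k(T)\,d_l(T)\,\mathbb E\{r(t_k)r(t_l)\},
$$

where the expectations are bounded and do not depend on $T$. By (4) and (5), $z_k$ and $d_l$ are holomorphic in the sector $|\arg T|<\eta$. They decay geometrically in $k$ and $l$, locally uniformly in $T$, so $J$ is holomorphic there too. By Step 2 it is not identically zero, and its zeros in $(0,\infty)$ form a discrete set. At every other $T$ we have $g\ne0$, and Step 1 applies. $\square$

**Proof of Statement 2.** Since $C(0)\ne0$, we have $U(0)=K(0)/(1+b_mC(0))\ne0$. Both $U(0)$ and $G(0)=b_m$ are injective functions of $b_m$. Adding $\beta$ to $b_m$ turns $G$ into $G+\beta/A$ and $U$ into $U/(1+\beta CS/A)$, which changes neither value at infinity. The conditions $G(0)\ne0$, $G(0)\ne G(\infty)$ and $U(0)\ne U(\infty)$ thus exclude at most three values of $b_m$ when the other coefficients are fixed.

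Next,

$$
G'(0)=B'(0)-b_ma_n,\qquad
\Big(\frac1U\Big)'(0)=\frac{C(0)}{K(0)}\,G'(0)+\text{terms independent of }a_n .
$$

For $b_m\ne0$, the conditions $G'(0)\ne0$ and $U'(0)\ne0$ exclude at most two values of $a_n$. By Fubini's theorem, (6) fails only on a null set of plants. $\square$

**Proof of Statement 3.** Let $\mathcal P$ be the open set of $\rho$ satisfying Assumptions 1 and 4 and condition (6). By Statement 2, it contains almost every $\rho$ satisfying these assumptions. Write $J(\rho,T)$ for (8), which is continuous in $\rho$. By Step 1, it is enough to show that

$$
\mathcal N=\{\rho\in\mathcal P: J(\rho,T)=0\}
$$

is a null set.

For $\tau>0$, replacing $p$ by $p/\tau$ in $A,B,F,L$ defines an invertible linear map $\Lambda_\tau$ of $\rho$, with $\Lambda_\tau\mathcal P=\mathcal P$. It speeds up the loop by the factor $\tau$, and $\big(W(p/\tau)\big)_T=W_{\tau T}$. Thus $J(\Lambda_\tau\rho,T)$ equals $J(\rho,\tau T)$ if $Z=U/A$, and $\tau J(\rho,\tau T)$ if $Z=pGU/A$.

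By Step 3, each $\rho$ satisfies $\Lambda_\tau\rho\in\mathcal N$ for at most countably many $\tau$. Tonelli's theorem now gives

$$
\operatorname{Leb}(\mathcal N)\int_1^2\frac{d\tau}{|\det\Lambda_\tau|}
=\int\operatorname{Leb}\{\tau\in[1,2]:\Lambda_\tau\rho\in\mathcal N\}\,d\rho=0 ,
$$

so $\operatorname{Leb}(\mathcal N)=0$. $\square$

**Remark 1.** The theorem also holds if the estimator interpolates $u$ and $y$ with the hold that the reference does not use. In (8), only $G_T$ changes. Take $Z=U/A$ in Step 2.

- For a FOH reference, $Z_T\to U(0)$ and $D_T\to U(0)(G(0)-G(\infty))\,\delta$. Hence $J\to U(0)^2(G(0)-G(\infty))\,s_1$.
- For a ZOH reference, $Z_T\to U(0)q^{-1}$ and
$$
D_T=\big(G(\infty)-G(0)\big)U(\infty)\,\delta-T^{-1}G'(0)\,\delta\,U_T+O(e^{-\gamma T}).
$$
If $U(\infty)\ne0$, then $J\to U(0)U(\infty)(G(0)-G(\infty))\,s_1$, because $\mathbb E\{q^{-1}r\cdot\delta r\}=-s_1$. If $U(\infty)=0$, then $TJ\to-G'(0)U(0)^2s_1$.

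All three limits are non-zero by (6), and the rest of the proof is unchanged.

Slow sampling is used only to show that an analytic function does not vanish identically. Statement 3 holds at every sampling period, and in particular under the sampling-frequency assumption of [1].
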